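\documentclass[letterpaper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\proj}{proj}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nearly Parametric Rates for Derivative Free Gradient Play\\ in Subanalytic Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drusvyatskiy, Fazel, and Ratliff proved that derivative free gradient play reaches expected squared distance $\varepsilon$ from the equilibrium of a smooth, strongly monotone game in $O(1/\varepsilon^2)$ rounds. Their proof treats the method as a solver for a perturbed game. We ask whether the players can extrapolate to a true equilibrium from the solutions of several perturbed problems. They can whenever the costs and strategy sets are subanalytic, for instance semialgebraic, and the complexity then drops to $\varepsilon^{-1}\log^p(1/\varepsilon)$. The gradient map need only be continuous and monotone, the observed costs may be noisy, and the players do not communicate. The exponent $p$ depends on the game, and we prove that it must.
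\end{abstract}

\section{Introduction}

In many multi-agent problems of machine learning and control, a player sees nothing but the cost that she has just paid, often with noise. Under such bandit feedback, she can imitate gradient play by perturbing her action at a small radius $\delta$ and weighting the perturbation by the observed cost \cite{fkm,bravo}. A large radius biases this gradient estimate, while a small one inflates its variance.

For smooth, strongly monotone games, Bravo, Leslie, and Mertikopoulos \cite{bravo} obtained expected squared distance $O(T^{-1/3})$ to the equilibrium after $T$ rounds. Drusvyatskiy, Fazel, and Ratliff \cite{dfr} improved this to $O(T^{-1/2})$ when the gradient map has a Lipschitz Jacobian, and the same exponent is now known without that condition \cite{ba,tk23}. Without strong monotonicity, there are asymptotic results \cite{tk20} and, for smooth games, a rate of $T^{-1/4}$ in a Bregman divergence adapted to the costs \cite{dong}. With noisy feedback, the exponent $1/2$ is minimax optimal even for one player \cite{shamir}. If that player's cost is strongly convex with $k$ bounded derivatives, the minimax rate is $T^{-(k-1)/k}$ \cite{pt,apt,zhang}.

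The analysis in \cite{dfr} gives more than a rate. For a fixed radius $\delta$, the method converges at the parametric rate $1/T$ to the equilibrium $x^\star_\delta$ of a perturbed game. Its bias is therefore a deterministic curve $\delta\mapsto x_\delta^\star$ that ends at the true equilibrium. The restart scheme of \cite{dfr} visits this curve at geometrically decreasing radii, and uses each point only to initialize the next run. This suggests a question.
\begin{quote}
\emph{Can the players infer the endpoint of the curve from its shape, without paying to travel there?}
\end{quote}
Consider one player with cost $x^2+\max\{x,0\}^2$, which has no second derivative at its minimizer. Here $x^\star_\delta=-(3-2\sqrt2)\delta$, so $2x^\star_{\delta/2}-x^\star_\delta$ is exactly the minimizer. Two runs at fixed radii thus give the rate $1/T$.

We show that, up to logarithms, the same can be achieved in every monotone game with subanalytic data and a continuous gradient map. A single uncoupled procedure finds a Nash equilibrium with expected squared error $(\log T)^p/T$ for all large $T$. It requires no strong monotonicity, Lipschitz condition, or nondegeneracy of the equilibrium. The guarantee holds game by game, so it is consistent with the minimax lower bounds, whose hard instances change with $T$. It is also sharp: no algorithm achieves the same $p$ in all subanalytic games, and without subanalyticity a single smooth, strongly convex cost can force a polynomially slower rate.

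The closest earlier rate is Fabian's $o(T^{-1}\log^3T)$, for one player and a class of infinitely differentiable costs \cite{fabian}. To our knowledge, our guarantee is new even for one player, and even if she could observe noisy gradients. Several ingredients are borrowed. Bach \cite{bach} applies Richardson extrapolation to regularization paths under smoothness and nondegeneracy conditions. Extrapolation in fractional powers is the power series method of Morgan, Sommese, and Wampler \cite{msw} for known analytic systems. Tikhonov regularization over shrunken sets was used in bandit games by Tatarenko and Kamgarpour \cite{tk20}. We also adapt the generic starting points of probability-one homotopies \cite{cmy} and Lepski's selection rule \cite{lepski}.

The obstacle specific to games is that each player sees a differently smoothed cost, so the perturbed gradient map need not inherit monotonicity. This is why \cite{dfr} assumes a Lipschitz Jacobian. We avoid the assumption by shrinking and regularizing toward a \emph{random} point. The resulting path of equilibria misses the singularities of the game, even when it ends at one.

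\section{Problem Setup and Algorithm}

There are $n$ players. Player $i$ chooses $x_i\in\X_i\subset\R^{d_i}$ and pays $f_i(x_i,x_{-i})$. We write $\X=\X_1\times\cdots\times\X_n$ and $d=\sum_i d_i$, and let $\B_i$ and $\B$ be the closed unit balls of $\R^{d_i}$ and $\R^d$. The gradient map of the game is
\[g(x):=(\nabla_1f_1(x),\ldots,\nabla_nf_n(x)).\]

\begin{assumption}[Standing]\label{ass}
{\rm The following hold for each player $i$.
\begin{enumerate}[itemsep=0pt,topsep=5pt]
\item[(a)] The set $\X_i$ is closed and convex, with $2\B_i\subseteq\X_i$ and $\X\subseteq R\B$ for some $R$.
\item[(b)] The cost $f_i$ is differentiable in $x_i$, and $F_*:=\max_i\sup_{\X}|f_i|^2$ is finite.
\item[(c)] The map $g$ is continuous on $\X$ and monotone: $\la g(x)-g(x'),x-x'\ra\ge0$ for all $x,x'\in\X$.
\item[(d)] The set $\X_i$ and the function $f_i$ are subanalytic.
\item[(e)] When the profile $y$ is played, player $i$ observes $f_i(y)+\xi_i$. Given the past and $y$, the noise $\xi_i$ has mean zero and variance at most $\sigma^2$.
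\end{enumerate}}
\end{assumption}

For sets with interior, the inclusion $2\B_i\subseteq\X_i$ can be arranged by a translation and a common rescaling. Item (c) makes $f_i$ convex in $x_i$. The Nash equilibria are therefore the points $x^\star\in\X$ with $\la g(x^\star),x-x^\star\ra\ge0$ for all $x\in\X$.

Throughout, \emph{subanalytic} means globally subanalytic, that is, definable in the real field with restricted analytic functions \cite{vddm}. The class contains all semialgebraic sets and functions, as well as analytic functions restricted to compact boxes in their domains. It is closed under composition, finite maxima, and partial minimization. Thus (d) covers polyhedral and semidefinite constraints, Huber and squared hinge losses, rational powers, and logistic losses on bounded sets.

Each player privately draws an \emph{anchor} $a_i$ uniformly from $\B_i$. For $\tau\in(0,1)$, set
\[\X_i^\tau:=(1-\tau)\X_i+\tau a_i,\qquad \X^\tau:=\X^\tau_1\times\cdots\times\X_n^\tau.\]
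Since $a_i+\B_i\subseteq\X_i$, the set $\X_i^\tau+\delta\B_i$ lies in the interior of $\X_i$ whenever $\delta<\tau$. All actions in Algorithm~\ref{alg:inner} are therefore feasible. That algorithm is the method of \cite{bravo,dfr}, applied to the costs $f_i+\frac\tau2\|x_i-a_i\|^2$ on $\X^\tau$, with signed coordinate vectors in place of uniform points on the sphere. For scalar actions the two sampling rules coincide.

\begin{algorithm}[t]
\caption{Anchored Derivative Free Gradient Play: \texttt{DFO}$(a,\tau,\delta,S)$}\label{alg:inner}
\KwInput{Anchor $a$, parameters $0<\delta<\tau<1$, number of rounds $S$. Set $x^1=a$.}
\For{$t=1,\ldots,S$, each player $i$}{
Sample $v_i^t$ uniformly from $\{\pm e_1,\ldots,\pm e_{d_i}\}$, independently of everything else\;
Play $x_i^t+\delta v_i^t$ and observe the noisy cost $Y_i^t$\;
Compute $\hat g_i^t=\frac{d_i}{\delta}Y_i^tv_i^t+\tau(x_i^t-a_i)$\;
Update $x_i^{t+1}=\proj_{\X_i^\tau}\big(x_i^t-\frac{2}{\tau t}\hat g_i^t\big)$\;
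}
\KwOutput{$x^{S+1}$}
\end{algorithm}

Algorithm~\ref{alg:outer} runs this subroutine along the curves $\tau=s^{j!}$, $\delta=\tau^j$, and extrapolates each curve to $s=0$. For a large horizon $T$, it uses the parameters
\[m=\lceil\log_2T\rceil,\qquad J=\max\{j: j!\le m\},\qquad S=\Big\lfloor\frac{T}{9m^3}\Big\rfloor,\qquad \Delta_j=\frac{m^{5(j+1)!}}{\sqrt T},\]
and the nodes and weights
\begin{equation}\label{eq:nodes}
s_k=\frac{\sin^2\theta_k}{m},\qquad \lambda_k=\frac{(-1)^{k-1}}{m}\cot\theta_k,\qquad\text{where }\ \theta_k=\frac{(2k-1)\pi}{4m},\quad k=1,\ldots,m.
\end{equation}

\begin{algorithm}[t]
\caption{Extrapolated Gradient Play}\label{alg:outer}
\KwInput{Anchor $a$, horizon $T$.}
\For{$j=2,\ldots,J$}{
\For{$k=1,\ldots,m$}{
Run \texttt{DFO}$(a,\tau,\tau^j,S)$ with $\tau=s_k^{j!}$ a total of $8m+1$ times\;
Let $y^{j,k}$ be the coordinatewise median of the outputs\;
}
Set $z^j=\sum_{k=1}^m\lambda_ky^{j,k}$\;
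}
Each player $i$ finds the least $j_i\in\{2,\ldots,J\}$ with $\|z_i^{j_i}-z_i^{l}\|\le2\Delta_l$ for all $l\in\{j_i,\ldots,J\}$\;
\KwOutput{$\hat x$, where $\hat x_i=\proj_{\X_i}(z_i^{j_i})$}
\end{algorithm}

The procedure takes $(J-1)m(8m+1)S\le T$ rounds. Each player computes her own block from her own observations. The players share only the horizon and the round counter, and they need no constants of the costs or of the noise.

\begin{theorem}[Informal]\label{thm:informal}
In every game satisfying Assumption~\ref{ass}, extrapolated gradient play reaches expected squared distance $\varepsilon$ from a Nash equilibrium in $\varepsilon^{-1}\log^p(1/\varepsilon)$ rounds, for some $p$ and all small $\varepsilon$. No algorithm does so with a value of $p$ that is independent of the game.
\end{theorem}

The precise statements are Theorem~\ref{thm:main}, Corollary~\ref{cor:main}, and Theorem~\ref{thm:lower} below.

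\section{Main Result}

We first identify the point that Algorithm~\ref{alg:inner} estimates. The conditional mean of $\hat g^t$ is $G_{\tau,\delta}(x^t)$, where
\[G_{\tau,\delta}(x):=g^\delta(x)+\tau(x-a),\qquad g_i^\delta(x):=\frac{d_i}{\delta}\,\E\big[f_i(x+\delta v)v_i\big].\]
The expectation is a finite sum, so $g^\delta(x)$ is subanalytic in $(\delta,x)$. Pairing the outcomes $v_i=\pm e_\ell$ and applying the fundamental theorem of calculus, we find that its $\ell$th coordinate in block $i$ is
\begin{equation}\label{eq:mean}
[g_i^\delta(x)]_\ell=\E\big[\nabla_if_i(x_i+\delta\zeta e_\ell,\;x_{-i}+\delta v_{-i})\big]_\ell,\qquad \zeta\text{ uniform on }[-1,1].
\end{equation}

We will not need $G_{\tau,\delta}$ to be monotone. Call $z\in\X^\tau$ a \emph{stable point} for $(\tau,\delta)$ if
\begin{equation}\label{eq:stable}
\la G_{\tau,\delta}(x),x-z\ra\ge\frac\tau2\|x-z\|^2\qquad\forall x\in\X^\tau.
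\end{equation}
There is at most one such point, as one sees by adding the inequalities for two of them at their midpoint. When it exists, we denote it by $x_{\tau,\delta}$. The next lemma is the standard stochastic gradient estimate, which is also used in \cite{dfr}.

\begin{lemma}[Rate for fixed parameters]\label{lem:inner}
Set $A:=8d^2(F_*+\sigma^2)+32R^2$. If $x_{\tau,\delta}$ exists, then the output of Algorithm~\ref{alg:inner} satisfies
\[\E\|x^{S+1}-x_{\tau,\delta}\|^2\le\frac{A}{\tau^2\delta^2S}.\]
\end{lemma}
\begin{proof}
We have $\E\|\hat g^t\|^2\le2d^2(F_*+\sigma^2)/\delta^2+8R^2\le A/(4\delta^2)$. Let $E_t=\E\|x^t-x_{\tau,\delta}\|^2$. Since projections are nonexpansive, \eqref{eq:stable} gives
\[E_{t+1}\le\Big(1-\frac2t\Big)E_t+\frac{A}{\tau^2\delta^2t^2}.\]
Hence $t^2E_{t+1}\le(t-1)^2E_t+A/(\tau^2\delta^2)$. Summing over $t\le S$ proves the claim.
\end{proof}

To show that stable points exist, and to describe how they depend on the parameters, we use four known facts. For the first three, see \cite{vddm}. The fourth is the preparation theorem of Parusi\'nski and of Lion and Rolin, in the planar case of \cite[Theorem 2.4]{cm}.

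\begin{enumerate}[itemsep=2pt,topsep=5pt]
\item[(S1)] Sets and maps defined by first-order formulas from subanalytic ones are subanalytic. A subanalytic subset of $\R$ is a finite union of points and intervals.
\item[(S2)] Subanalytic maps do not increase dimension, and subanalytic subsets of $\R^k$ of dimension less than $k$ are Lebesgue null. A subanalytic map on a subset of $\R^k$ is $C^1$ on an open subanalytic set whose complement in the domain has dimension less than $k$.
\item[(S3)] If $c\colon(0,\tau_1)\to\R$ is subanalytic, then for some integer $N\ge1$ the function $c(u^N)$ agrees, for small $u>0$, with a function meromorphic near $0$.
\item[(S4)] Given finitely many subanalytic functions on a subanalytic set $D\subseteq(0,1)^2$, one can partition $D$ into finitely many subanalytic graphs $\{\delta=b(\tau)\}$ and bands $\{\underline b(\tau)<\delta<b(\tau)\}$, each lying over a subanalytic subset of the $\tau$-axis, with the following property. Each band has a subanalytic center $\theta(\tau)$ such that, on the band, each given function has the form
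\[\mu_0\cdot V(\mu_1,\ldots,\mu_q),\qquad \mu_l=c_l(\tau)\,|\delta-\theta(\tau)|^{r_l}.\]
Here the $c_l$ are subanalytic, the $r_l$ are rational, the map $(\mu_1,\ldots,\mu_q)$ is bounded, and $V$ is analytic and nonzero near the closure of its image. Moreover, either $\theta\equiv0$ or $\delta/2\le\theta(\tau)\le2\delta$ throughout the band.
\end{enumerate}

By (S1) and (S2), there is a subanalytic set $\Sigma\subset\X$ of dimension less than $d$ such that $\X\setminus\Sigma$ is open in $\R^d$ and $g$ is $C^1$ on it. Let $x_\tau\in\X^\tau$ be the equilibrium of the anchored game without exploration. It is the solution of
\begin{equation}\label{eq:path}
0\in g(x_\tau)+\tau(x_\tau-a)+N_{\X^\tau}(x_\tau),
\end{equation}
where $N_{\X^\tau}$ is the normal cone, and it is unique by strong monotonicity. The equilibria of the original game may well lie in $\Sigma$. The next lemma shows that the path $x_\tau$ nevertheless avoids $\Sigma$.

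\begin{lemma}[A random anchor avoids the singularities]\label{lem:generic}
For almost every anchor $a$, we have $x_\tau\notin\Sigma$ for all but finitely many $\tau\in(0,1)$.
\end{lemma}
\begin{proof}
We claim that the anchor can be recovered from $\tau$ and $x_\tau$. Write $x_\tau=(1-\tau)z+\tau a$ with $z\in\X$. Then $N_{\X^\tau}(x_\tau)=N_\X(z)$ and $\tau(x_\tau-a)=(1-\tau)(z-x_\tau)$. Dividing \eqref{eq:path} by $1-\tau$ gives
\[x_\tau-\frac{g(x_\tau)}{1-\tau}\in z+N_\X(z),\]
so $z$ is the projection of the left side onto $\X$. Consequently $a=\Psi(\tau,x_\tau)$, where
\[\Psi(\tau,x):=\frac1\tau\Big[x-(1-\tau)\proj_\X\Big(x-\frac{g(x)}{1-\tau}\Big)\Big].\]
The map $\Psi$ is subanalytic and does not involve $a$. Every pair $(\tau,a)$ with $x_\tau\in\Sigma$ therefore belongs to the subanalytic set
\[\{(\tau,\Psi(\tau,x)):\tau\in(0,1),\ x\in\Sigma\}\subset\R^{1+d}.\]
By (S2), this set has dimension at most $d$ and is null. By Fubini's theorem, its slice at almost every $a$ is a null subset of $\R$. Such a slice is finite by (S1).
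\end{proof}

From now on, fix an anchor for which the conclusion of Lemma~\ref{lem:generic} holds. The following lemma localizes the perturbation argument of \cite[Lemma 3]{dfr}. It needs smoothness near one point only.

\begin{lemma}[Existence of stable points]\label{lem:stable}
Suppose $x_\tau\notin\Sigma$. Then for all sufficiently small $\delta>0$, the stable point exists and satisfies $\|x_{\tau,\delta}-x_\tau\|\le\tau$.
\end{lemma}
\begin{proof}
Choose $r\in(0,\tau)$ so that the ball $U=x_\tau+2r\B$ lies in $\X\setminus\Sigma$, and set $H=g^\delta-g$. The map $g$ is uniformly continuous on $\X$, and its Jacobian is uniformly continuous on a neighborhood of $U$. By \eqref{eq:mean}, for all small $\delta$ we have
\[\|H\|\le\frac{\tau r}4\ \text{ on }\X^\tau,\qquad\|\nabla H\|_{\rm op}\le\frac\tau2\ \text{ on }U.\]
The map $G=G_{\tau,\delta}$ is continuous, again by \eqref{eq:mean}. Brouwer's theorem thus provides $z\in\X^\tau$ with $\la G(z),x-z\ra\ge0$ for all $x\in\X^\tau$. Since $G-H$ is $\tau$-strongly monotone, \eqref{eq:path} yields
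\[\tau\|z-x_\tau\|^2\le\la G(z)-H(z),z-x_\tau\ra\le\|H(z)\|\,\|z-x_\tau\|,\]
and so $\|z-x_\tau\|\le r/4$.

We claim that $\|H(x)-H(z)\|\le\frac\tau2\|x-z\|$ for every $x\in\X^\tau$. If $\|x-z\|\le r$, then both points lie in $U$, and the claim follows from the bound on $\nabla H$. If $\|x-z\|>r$, it follows from the bound on $H$. Therefore
\[\la G(x),x-z\ra\ge\la G(x)-G(z),x-z\ra\ge\tau\|x-z\|^2-\frac\tau2\|x-z\|^2,\]
which is \eqref{eq:stable}.
\end{proof}

The players do not know how small $\delta$ must be in Lemma~\ref{lem:stable}. Nor do they know which fractional powers occur in the path; for the single cost $x^4/4$, for example, $x_\tau\sim(a\tau)^{1/3}$. The curves in Algorithm~\ref{alg:outer} resolve both unknowns once $j$ is large. It is important for the selection step that the constants below do not depend on $j$.

\begin{lemma}[The stable points lie on analytic arcs]\label{lem:arcs}
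There exist a Nash equilibrium $x^\star$, an integer $j_0\ge2$, and constants $\rho\in(0,1)$ and $M$ with the following property. For every $j\ge j_0$, there is a map $\gamma_j$ into $\mathbb C^d$, holomorphic near the disc $|s|\le\rho$ and bounded by $M$ on it, such that $\gamma_j(0)=x^\star$ and
\[x_{\tau,\delta}\ \text{ exists and equals }\ \gamma_j(s)\qquad\text{whenever }\ 0<s\le\rho,\quad\tau=s^{j!},\quad\delta=\tau^j.\]
\end{lemma}
\begin{proof}
Let $D$ be the set of pairs $(\tau,\delta)$ with $0<\delta<\tau<1$ for which $x_{\tau,\delta}$ exists and lies within $\tau$ of $x_\tau$. By (S1), the set $D$ and the bounded map $(\tau,\delta)\mapsto x_{\tau,\delta}$ on it are subanalytic. Apply (S4) to the $d$ coordinates of this map.

By Lemmas~\ref{lem:generic} and \ref{lem:stable}, the fiber of $D$ over each small $\tau$ contains an interval with left endpoint $0$. Hence some band has a fiber of the form $(0,b(\tau))$. By (S1), the same band does so for all small $\tau$. Within this band $\delta$ can tend to zero with $\tau$ fixed, so its center must be $\theta\equiv0$.

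On the band, each coordinate of $x_{\tau,\delta}$ therefore equals $\mu_0V(\mu_1,\ldots,\mu_q)$ with $\mu_l=c_l(\tau)\delta^{r_l}$. The factor $V(\mu_1,\ldots,\mu_q)$ is bounded away from zero, so $\mu_0$ is bounded, as are the other $\mu_l$. By (S1), each $c_l$ is either zero for all small $\tau$ or nonzero for all small $\tau$. In the first case we may take $r_l=0$. In the second, boundedness as $\delta\to0$ forces $r_l\ge0$.

Using (S3), choose positive integers $N$ and $K$, common to all coordinates, such that
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item each $Nr_l$ is an integer and each $c_l(u^N)$ is meromorphic at $0$;
\item for small $\tau$, we have $\tau^K<b(\tau)$ and each $c_l(\tau)\tau^{Kr_l}$ is bounded.
\end{itemize}
The last requirement holds for large $K$ if $r_l>0$, and holds automatically if $r_l=0$. Now substitute $\tau=u^N$ and $\delta=u^{NK}w^N$. For small $u,w>0$, this pair lies in the band, and
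\[\mu_l=\big(c_l(u^N)u^{NKr_l}\big)\,w^{Nr_l}.\]
The first factor is meromorphic and bounded as $u\downarrow0$, so it has no pole. Thus every $\mu_l$ extends holomorphically to a neighborhood of the origin in $\mathbb C^2$. The value of $(\mu_1,\ldots,\mu_q)$ at the origin lies in the closure of its image over the band, where $V$ is analytic. We conclude that there are $\rho\in(0,1)$ and a map $\Phi$, holomorphic near the polydisc $|u|,|w|\le\rho$, such that
\[x_{u^N,\,u^{NK}w^N}=\Phi(u,w)\qquad\forall u,w\in(0,\rho].\]
Let $M$ be the maximum of $\|\Phi\|$ on the polydisc, and set $x^\star=\Phi(0,0)$ and $j_0=\max\{N,K+1\}$. For $j\ge j_0$, define
\[\gamma_j(s):=\Phi\big(s^{j!/N},\,s^{(j-K)j!/N}\big).\]
Both exponents are positive integers, and this choice of $(u,w)$ gives $\tau=s^{j!}$ and $\delta=\tau^j$. Hence $\gamma_j$ has the stated properties.

It remains to check that $x^\star$ is an equilibrium. The definition of $D$ gives $\|\Phi(u,u)-x_{u^N}\|\le u^N$, so $x_\tau\to x^\star$ as $\tau\to0$. For any $x\in\X$, the inclusion \eqref{eq:path} implies
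\[\la g(x_\tau)+\tau(x_\tau-a),\,(1-\tau)x+\tau a-x_\tau\ra\ge0.\]
Letting $\tau\to0$, we obtain $\la g(x^\star),x-x^\star\ra\ge0$.
\end{proof}

Two classical estimates complete the preparation. The first says that extrapolation from the nodes \eqref{eq:nodes} has error exponentially small in $m$, although the nodes are only polynomially small.

\begin{lemma}[Chebyshev extrapolation]\label{lem:extrap}
Suppose $m\ge\max\{4,2/\rho\}$. Then $m^{-4}\le s_k\le\rho/2$ and $|\lambda_k|\le2$ for all $k$. For every $j\ge j_0$,
\[\Big\|\sum_{k=1}^m\lambda_k\gamma_j(s_k)-x^\star\Big\|\le4Mm\,2^{-m}.\]
\end{lemma}
\begin{proof}
The bounds on $s_k$ and $\lambda_k$ follow from $\frac1{2m}\le\sin\theta_k\le1$. The numbers $1-2ms_k=\cos2\theta_k$ are the zeros of the Chebyshev polynomial $C_m$. Hence the $k$th Lagrange basis polynomial for the nodes $s_1,\ldots,s_m$ takes at $s=0$ the value
\[\frac{C_m(1)}{(1-\cos2\theta_k)\,C_m'(\cos2\theta_k)}=\frac{(-1)^{k-1}\sin2\theta_k}{2m\sin^2\theta_k}=\lambda_k.\]
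Thus $\sum_k\lambda_kP(s_k)=P(0)$ for every polynomial $P$ of degree less than $m$. Take $P$ to be the Taylor polynomial of $\gamma_j$ of degree $m-1$. Cauchy's estimates give $\|\gamma_j(s_k)-P(s_k)\|\le M\sum_{l\ge m}2^{-l}=2M2^{-m}$. The result follows from $\sum_k|\lambda_k|\le2m$.
\end{proof}

\begin{lemma}[Medians]\label{lem:median}
Consider $8m+1$ random vectors in $\R^d$. Suppose that each, conditionally on its predecessors, lies within $\omega$ of a fixed point $z$ with probability at least $3/4$. Then their coordinatewise median lies within $\sqrt d\,\omega$ of $z$ with probability at least $1-1/T$.
\end{lemma}
\begin{proof}
By the Azuma--Hoeffding inequality, more than half of the vectors lie within $\omega$ of $z$, except with probability $\exp(-(8m+1)/8)\le1/T$. In that case every coordinate of the median has error at most $\omega$.
\end{proof}

\begin{theorem}\label{thm:main}
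Suppose Assumption~\ref{ass} holds. For almost every anchor $a$, the limit $x^\star=\lim_{\tau\downarrow0}x_\tau$ exists and is a Nash equilibrium. There are constants $p$ and $T_0$, depending only on the game, $a$, and $\sigma$, such that the output of Algorithm~\ref{alg:outer} with this anchor satisfies
\[\E\|\hat x-x^\star\|^2\le\frac{(\log T)^p}{T}\qquad\forall\,T\ge T_0.\]
\end{theorem}
\begin{proof}
Take $x^\star,j_0,\rho,M$ from Lemma~\ref{lem:arcs}, whose proof showed that $x_\tau\to x^\star$. For all large $T$, we have
\[J\ge j_0,\qquad m\ge\max\{4,2/\rho\},\qquad S\ge\frac T{10m^3},\qquad m^3\ge4\sqrt{10dA}+4M.\]
Fix $j\in\{j_0,\ldots,J\}$ and a node $s_k$. The corresponding runs have stable point $\gamma_j(s_k)$, and their parameters satisfy $\tau\delta=s_k^{(j+1)!}\ge m^{-4(j+1)!}$. Lemma~\ref{lem:inner} applies to each run conditionally on the past. Markov's inequality and Lemma~\ref{lem:median} then give
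\[\|y^{j,k}-\gamma_j(s_k)\|\le2\sqrt{\frac{dA}S}\;m^{4(j+1)!}\]
with probability at least $1-1/T$. Let $\mathcal E$ be the event that this bound holds for all such $j$ and $k$, so that $\Pr(\mathcal E)\ge1-m^2/T$. On $\mathcal E$, Lemma~\ref{lem:extrap} and the inequality $(j+1)!\ge6$ yield
\[\|z^j-x^\star\|\le4m\sqrt{\frac{10dAm^3}{T}}\;m^{4(j+1)!}+\frac{4Mm}T\le\frac{m^{6+4(j+1)!}}{\sqrt T}\le\Delta_j\qquad(j_0\le j\le J).\]

The tolerances $\Delta_j$ increase with $j$, so on $\mathcal E$ the index $j_0$ passes every player's test. Hence $j_i\le j_0$, and the test for $j_i$ with $l=j_0$ gives
\[\|\hat x_i-x_i^\star\|\le\|z_i^{j_i}-z_i^{j_0}\|+\|z_i^{j_0}-x_i^\star\|\le3\Delta_{j_0}.\]
Different players may select different indices without affecting this bound. Off $\mathcal E$, the error is at most $2R$. Altogether,
\[\E\|\hat x-x^\star\|^2\le\frac{9n\,m^{10(j_0+1)!}+4R^2m^2}{T},\]
and any $p>10(j_0+1)!$ works for large $T$.
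\end{proof}

The point $x^\star$ does not depend on $T$. The players can therefore dispense with the horizon by keeping their anchors and restarting with $T$ doubled, which costs a constant factor.

\paragraph{Main Result.}
When the equilibrium is unique, the dependence on the anchor can be removed. The resulting guarantee has the same form as the one in \cite{dfr}, and it applies in particular to every subanalytic game covered there.

\begin{corollary}[Main Result]\label{cor:main}
Suppose Assumption~\ref{ass} holds and the Nash equilibrium $x^\star$ is unique. Given $T$, let $m=\lceil\log_2T\rceil$. Run Algorithm~\ref{alg:outer} a total of $8m+1$ times, each time with a fresh random anchor and horizon $T'=\lfloor T/(8m+1)\rfloor$. Let $\bar x$ be the projection onto $\X$ of the coordinatewise median of the outputs. There is a constant $p$, depending only on the game and $\sigma$, such that
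\[\E\|\bar x-x^\star\|^2\le\frac{(\log T)^p}{T}\]
for all large $T$, where the expectation includes the anchors. In particular, $\lceil\varepsilon^{-1}\log^{p+1}(1/\varepsilon)\rceil$ rounds suffice for accuracy $\varepsilon$ when $\varepsilon$ is small.
\end{corollary}
\begin{proof}
For each integer $k\ge3$, consider the set of anchors for which Theorem~\ref{thm:main} holds with $p=T_0=k$. These sets increase with $k$, and their union has probability one. Fix $k$ for which the set has outer probability at least $7/8$. Let $T'\ge k$ and $\omega^2=8(\log T)^k/T'$. By Markov's inequality, each output lies within $\omega$ of $x^\star$ with conditional probability at least $(7/8)^2>3/4$. Lemma~\ref{lem:median} gives $\E\|\bar x-x^\star\|^2\le d\omega^2+4R^2/T$, which is at most $(\log T)^{k+2}/T$ for large $T$.
\end{proof}

\paragraph{Sharpness.}
We now show that $p$ must depend on the game and that subanalyticity cannot be dropped. One player suffices, with $\X=[-2,2]$ and independent standard Gaussian noise. An \emph{algorithm} is any family of randomized procedures, one for each $T\ge2$, that make $T$ adaptive queries and return a point $\hat x_T\in\X$.

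\begin{theorem}\label{thm:lower}
The following hold for every algorithm.
\begin{enumerate}[itemsep=2pt,topsep=5pt]
\item[\rm(i)] For every $p>0$, there is a subanalytic, $C^3$, strongly convex cost for which
\[\limsup_{T\to\infty}\ \frac{T}{(\log T)^p}\,\E|\hat x_T-x^\star|^2=\infty.\]
\item[\rm(ii)] For every integer $k\ge2$, there is a $C^k$, strongly convex cost for which
\[\limsup_{T\to\infty}\ T^{1-1/k}(\log T)^3\,\E|\hat x_T-x^\star|^2=\infty.\]
\end{enumerate}
\end{theorem}

In both parts, the cost does not change with $T$. Part (ii) is a fixed-instance form of the classical minimax bound \cite{pt}, included for contrast. The proofs combine Le Cam's two-point method with a standard category argument.

\begin{lemma}[From close pairs to one hard cost]\label{lem:baire}
Let $\Theta$ be a nonempty open subset of a Banach space. Suppose that the costs $f_\vartheta\in C(\X)$ and their minimizers $x^\star_\vartheta$ depend continuously on $\vartheta\in\Theta$, and let $\varepsilon_T>0$. Suppose that for each $\vartheta$ in a dense subset of $\Theta$, there is a sequence $\vartheta_T\to\vartheta$ with
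\[\|f_{\vartheta_T}-f_\vartheta\|_\infty=O(T^{-1/2})\qquad\text{and}\qquad|x^\star_{\vartheta_T}-x^\star_\vartheta|^2/\varepsilon_T\to\infty.\]
Then for every algorithm, some $\vartheta\in\Theta$ satisfies $\limsup_T\E_\vartheta|\hat x_T-x^\star_\vartheta|^2/\varepsilon_T=\infty$.
\end{lemma}
\begin{proof}
By the chain rule, the Kullback--Leibler divergence between the laws of the $T$-query transcripts under costs $f$ and $\tilde f$ is at most $T\|f-\tilde f\|_\infty^2/2$. Pinsker's inequality then shows that the risk $L_T(\vartheta)=\E_\vartheta|\hat x_T-x_\vartheta^\star|^2$ is continuous in $\vartheta$ for each $T$.

Suppose the conclusion fails. Then the relatively closed sets $\{\vartheta:L_T(\vartheta)\le C\varepsilon_T\text{ for all }T\}$, for $C\in\mathbb N$, cover $\Theta$. By Baire's theorem, one of them has an interior point $\vartheta$ belonging to the dense subset, and it contains $\vartheta_T$ for all large $T$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{tsybakov} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Applying it to the test that picks the minimizer nearer to $\hat x_T$, we get
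\[2C\varepsilon_T\ge L_T(\vartheta)+L_T(\vartheta_T)\ge\frac18\,|x^\star_{\vartheta_T}-x^\star_\vartheta|^2\exp\Big(-\frac T2\|f_{\vartheta_T}-f_\vartheta\|_\infty^2\Big).\]
This contradicts the hypotheses as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Fix an integer $N>p/2$. Consider the Banach algebra of real power series $h(u)=\sum_lh_lu^l$ with finite norm $\|h\|=\sum_l2^l|h_l|$. Let $\mathcal H$ be the closed ideal of series with $h_l=0$ for $l<4N$. For $|y|\le4$ and $h^+,h^-\in\mathcal H$, set
\[u(y)=(|y|/4)^{1/N},\qquad\phi(y)=y^2+h^\pm(u(y))\quad\text{for }\pm y\ge0.\]
Let $\Theta$ consist of the triples $\vartheta=(c,h^+,h^-)$ with $|c|<1$ and $\|h^\pm\|<1$, and define $f_\vartheta(x)=\phi(x-c)$.

This function is subanalytic, because $h^\pm$ are analytic on $(-2,2)$ and $u\in[0,1]$. Each term of $h^\pm(u(y))$ is a multiple of $|y|^{l/N}$ with $l/N\ge4$. Termwise differentiation thus shows that $\phi$ is $C^3$, that $\phi'(0)=0$, and that
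\[|\phi''-2|\le\max_\pm\sum_l\frac{l^2}{16}|h^\pm_l|\le1.\]
Hence $f_\vartheta$ is strongly convex with minimizer $c$. Both depend continuously on $\vartheta$.

The triples with polynomial $h^\pm$ are dense in $\Theta$. Fix one, and for large $T$ set
\[\nu=\Big\lfloor\frac{\log T}{32N}\Big\rfloor,\qquad\eta=\frac{\nu^N}{\sqrt T},\qquad\chi(u)=\big(1-(1-u)^\nu\big)^{4N},\qquad\phi_T(y)=\phi(y)+\eta\,\phi'(y)\chi(u(y)).\]
On each side of $0$, the derivative $\phi'$ is a fixed polynomial in $u$. Moreover $\chi\in\mathcal H$, and
\[\|\chi\|\le(1+3^\nu)^{4N}\le4^{4N\nu}\le T^{1/4}.\]
Since $\eta T^{1/4}\to0$, the function $x\mapsto\phi_T(x-c-\eta)$ equals $f_{\vartheta_T}$ for parameters $\vartheta_T\to\vartheta$. Its minimizer is $c+\eta$.

To compare the two costs, write $y=x-c-\eta$ and $u=u(y)$. Taylor's theorem gives
\[|f_{\vartheta_T}(x)-f_\vartheta(x)|=|\phi(y)+\eta\phi'(y)\chi(u)-\phi(y+\eta)|\le\eta\,|\phi'(y)|\,(1-\chi(u))+\tfrac32\eta^2.\]
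We have $|\phi'(y)|\le3|y|=12u^N$, and Bernoulli's inequality gives $0\le1-\chi(u)\le4Ne^{-\nu u}$. Since $u^Ne^{-\nu u}\le(N/\nu)^N$, we obtain
\[\|f_{\vartheta_T}-f_\vartheta\|_\infty\le48N^{N+1}\eta\,\nu^{-N}+\tfrac32\eta^2=O(T^{-1/2}).\]
The squared distance between the minimizers is $\nu^{2N}/T$. As $2N>p$, Lemma~\ref{lem:baire} applies with $\varepsilon_T=(\log T)^p/T$.

(ii) Let $\Theta$ be the open unit ball about $x\mapsto x^2$ in $C^k(\X)$, with the norm $\max_{l\le k}\|f^{(l)}\|_\infty$. Each $f\in\Theta$ has $1\le f''\le3$ and an interior minimizer $x^\star$ that depends continuously on $f$. Set
\[w=T^{-1/(2k)}\log T,\qquad f_T(x)=f(x)+T^{-1/2}\sin\big((x-x^\star)/w\big).\]
For large $T$, the perturbation has $C^k$ norm at most $(\log T)^{-k}$, so $f_T\to f$. Since $f_T'(x^\star)=T^{-1/2}/w$, the minimizer moves by at least $T^{-1/2}/(3w)$. Lemma~\ref{lem:baire} applies with $\varepsilon_T=T^{-1+1/k}(\log T)^{-3}$.
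\end{proof}

\section{Discussion and Future Directions}

Our results determine the dependence on $\varepsilon$ in each fixed subanalytic game up to logarithms, but they are asymptotic. Unlike the estimate of \cite{dfr}, they give no explicit dependence on the dimension, and the values of $p$ and $T_0$ from our proof are far too large for practice. Theorem~\ref{thm:lower} rules out a universal $p$. It would be useful to bound $p$ for semialgebraic games in terms of their degree and dimension.

The guarantee concerns the point that the players report. We make no claim about the actions played along the way, whose perturbations must be much larger than the final error for extrapolation to help. The tradeoff between these two errors in a fixed game remains to be worked out.

Two restrictions come from the proof. First, we sample finitely many directions because integrals of subanalytic functions can involve logarithms \cite{cm}, so spherical averages need not be subanalytic. Second, we assume that $g$ is continuous. If the costs have kinks in the players' own variables, then $x_\tau$ no longer determines the anchor, and the path can stay in the singular set for an open set of anchors. We do not know whether the rate $(\log T)^p/T$ holds for all such games.

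\end{document}
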